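# Optimal Loss Regret in Network Security Games with Contagion, Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender protects at most $B$ of $n$ nodes against attacks that spread to at most $\Delta$ nodes, and must learn the node values while playing. The existing regret theorem for this game concerns a threshold surrogate and does not imply convergence to the optimal loss. We bound regret on the loss itself. On undirected networks with values in $[0,1]$, our learner exceeds the full-information optimum by $O(\Delta\sqrt{MT\log(eM)})$ in total over $T$ rounds, where $M=\min\{n/\Delta,B\Delta\}$. This bound has no $\log T$ factor and stays bounded as $n$ grows. A lower bound matches it, including the logarithm, when $B\ge\min\{\Delta,n/\Delta\}$, and within $O(\sqrt{\log\Delta})$ otherwise. In polynomial time, the same rate holds against $1+\varepsilon$ times the optimum plus $O(\varepsilon^{-1}\log(eB\Delta))$. Regret on directed networks can also be made independent of $n$. There the optimal rate is $\Delta\sqrt{\binom{B+\Delta}{B}T}$, up to a factor $O(B^{3/2}\log(e\Delta T))$.

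## 1 Introduction

In a network security game with contagion, an attack damages every undefended node in a region around its target (Bai et al., 2021). A defender who knows the node values can hold every attack to the min–max loss $W_{\rm opt}$. When the values are unknown, the basic question is how much additional loss learning requires.

Anonymous (2026) formulates this learning problem and proposes PatchLearn. Their main result, Theorem 4.2, bounds the approximation regret of a threshold surrogate $\bar q_W$ by $O(\|\mathbf d\|_2\sqrt{BT\log(nT)})$, where $\mathbf d$ is a vector of sensitivities. Their inequality (11) converts this into the following bound on average loss:

$$
W+\bar\delta_{\max}\,(n-\rho\,\bar q^\star)+O\Big(\bar\delta_{\max}\|\mathbf d\|_2\sqrt{B\log(nT)/T}+\bar\delta_{\max}n/T^2\Big).\tag{1}
$$

Here $W$ is a chosen threshold, $\rho$ is the oracle's ratio, and $\bar q^\star\le n$ is the surrogate optimum. The quantity $W+\bar\delta_{\max}$ is at least the largest possible value of a region.

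As that paper notes, (1) need not approach $W_{\rm opt}$, even for $\rho=1$. For its polynomial-time oracle, $\rho=1-1/e$, so $n-\rho\bar q^\star\ge n/e>1$ when $n\ge3$. In that case the empty defense also satisfies (1). The estimation term, moreover, grows with the network. We keep the model and feedback unchanged and prove a regret theorem for the original loss, which removes both limitations.

### 1.1 Our Results

In this summary, values lie in $[0,1]$.

**Offline Results.** At most $B\Delta$ regions of an undirected network can lose more than the optimum. Together with standard rounding, this gives a polynomial-time defense that respects the budget and has loss at most $(1+\varepsilon)W_{\rm opt}+O(\varepsilon^{-1}\log(eB\Delta))$ (Theorem 3.2).

**Online Results.** Our main theorem bounds the incurred loss against every nonanticipating attacker (Theorem 4.1). The table compares it with (1) on undirected graphs in which all regions have size $\Delta$, every node is affordable, and $W<\Delta$.

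| | Anonymous (2026) | This paper |
|---|---|---|
| Limit of the loss bound, exact oracle | $W+\bar\delta_{\max}(n-\bar q^\star)\ge W_{\rm opt}$ | $W_{\rm opt}$ |
| Limit in polynomial time | at least $\Delta$ | $(1+\varepsilon)W_{\rm opt}+O(\varepsilon^{-1}\log(eB\Delta))$ |
| Cumulative cost of learning | $O(\Delta\sqrt{nBT\log(nT)})$ | $O(\Delta\sqrt{MT\log(eM)})$ |

In a directed network, one node can belong to arbitrarily many regions. A second learner handles this case, again with regret independent of $n$ (Theorem 4.3).

**Lower Bounds.** Theorem 5.1 gives the two lower bounds described in the abstract. One can also charge the defender for the worst attack available in each round, as (1) does, instead of the attack that occurs. The two criteria agree for best-responding attackers. For arbitrary attackers and affordable nodes, we show that the stricter criterion also converges to $W_{\rm opt}$, with optimal regret exponent $2/3$ (Proposition 5.2).

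### 1.2 Related Work

Bai et al. (2021) study the game with known values. They prove that approximation within a factor below two is NP-hard, and they give an algorithm that uses additional budget. They also prune regions of small total value from their integer program. Lemma 3.1 counts the regions that survive such pruning.

Our criterion is the pure-strategy maximin regret of Ito et al. (2026), written for losses. Building on O'Donoghue et al. (2021), they play the optimistic maximin action, as Algorithm 1 does. Their worst-case bound for that rule is $O(\sqrt{m_xm_yT\log T})$ for normalized $m_x\times m_y$ games. Here $m_x$ would be the number of feasible defenses and $m_y=n$. Their bilinear bounds are polynomial in the dimension. Semi-bandit bounds likewise grow polynomially with the number of items (Kveton et al., 2015; Liu et al., 2022; Ye et al., 2025). Borrero et al. (2016) learn from an adversary's responses in shortest-path interdiction with deterministic feedback.

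Several of our tools come from earlier work. Confidence radii involving $\log(T/m)$ after $m$ samples originate with Lai (1987) and Audibert & Bubeck (2009). The logarithm in our lower bound parallels the one for subset selection (Kalyanakrishnan et al., 2012), although our attacker's choices also leak information. The directed learner adapts the Helly-type halving used for noiseless equivalence queries (Balcázar et al., 2002; Hanneke et al., 2021). It also uses the history-indexed experts of Ben-David et al. (2009) and the implicit exploration of Kocák et al. (2014).

## 2 Problem formulation

We use the model of Anonymous (2026). The network has node set $V$, with $|V|=n$. Each target $u$ has a known region $\mathcal N(u)\ni u$, namely its closed $k$-hop neighborhood (out-neighborhood in a directed graph). Requirements $\theta_v>0$ and a budget $R$ define the feasible defenses $\mathcal F=\{S:\sum_{v\in S}\theta_v\le R\}$. A node is *affordable* if $\theta_v\le R$. For $\mathbf a\ge0$, put

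$$
L_u(S;\mathbf a)=\sum_{v\in\mathcal N(u)\setminus S}a_v,\qquad L(S;\mathbf a)=\max_uL_u(S;\mathbf a),\qquad \mathrm{OPT}(\mathbf a)=\min_{S\in\mathcal F}L(S;\mathbf a).
$$

**Values and timing.** The vectors $\boldsymbol\alpha^t\in\prod_v[0,b_v]$ are i.i.d. with unknown mean $\boldsymbol\alpha$ and known bounds $\mathbf b$. Their coordinates may be dependent. In round $t$, the defender picks $S_t\in\mathcal F$, and the attacker sees it and picks $u_t$. The defender then observes $u_t$ and the values on $\mathcal N(u_t)\cup S_t$.

Let $\mathcal G_t$ be the $\sigma$-field of all values before round $t$ and all choices up to and including $u_t$. The only restriction on the attacker is that $\boldsymbol\alpha^t$ is independent of $\mathcal G_t$. In particular, the attacker may know the distribution.

**Loss regret.** With $W_{\rm opt}=\mathrm{OPT}(\boldsymbol\alpha)$, define

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^TL_{u_t}(S_t;\boldsymbol\alpha^t)-TW_{\rm opt}=\mathbb E\sum_{t=1}^T\big(L_{u_t}(S_t;\boldsymbol\alpha)-W_{\rm opt}\big).
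$$

**Parameters.** Let $B,\Delta,H$ be positive integers and $0<D\le\|\mathbf b\|_1$ be such that, for all $S\in\mathcal F$ and $u,v\in V$,

$$
|S|\le B,\qquad|\mathcal N(u)|\le\Delta,\qquad|\{u':v\in\mathcal N(u')\}|\le H,\qquad\sum_{v'\in\mathcal N(u)}b_{v'}\le D.
$$

Set $M=\min\{\|\mathbf b\|_1/D,\;BH\}\ge1$. For an undirected graph with $\mathbf b=\mathbf 1$, we can take $D=H=\Delta$, which gives $M=\min\{n/\Delta,B\Delta\}$. Logarithms are natural.

## 3 Critical regions and offline optimization

### 3.1 Counting critical regions

Call a target $u$ *critical* for $\mathbf a$ if $L_u(\varnothing;\mathbf a)>\mathrm{OPT}(\mathbf a)$.

**Lemma 3.1 (Few critical regions).** *Every $\mathbf a\ge0$ has at most $BH$ critical targets. The union $V^\star$ of their regions satisfies $\sum_{v\in V^\star}b_v\le MD$.*

*Proof.* An optimal defense must meet every critical region, and it meets at most $BH$ regions. The sum is therefore at most both $BHD$ and $\|\mathbf b\|_1$. □

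### 3.2 Approximating the original loss

For $\gamma\ge1$ and $\xi\ge0$, a *$(\gamma,\xi)$-oracle* maps each $\mathbf a\in[0,\mathbf b]$ to some $S\in\mathcal F$ with $L(S;\mathbf a)\le\gamma\,\mathrm{OPT}(\mathbf a)+\xi$.

**Theorem 3.2 (Loss oracles).** *There is a $(1,0)$-oracle that examines at most $(\Delta+1)^B$ defenses. For every $\varepsilon\in(0,1]$ and rational input, there is a deterministic polynomial-time $(1+\varepsilon,\xi_\varepsilon)$-oracle, where*

$$
\xi_\varepsilon=\|\mathbf b\|_\infty\big(1+(1+1/\varepsilon)\log(BH)\big).
$$

The second oracle applies pipage rounding (Ageev & Sviridenko, 2004) to a pessimistic estimator, following Harvey & Olver (2014).

*Proof.* For the first oracle, start at $S=\varnothing$. Find a target $u$ of maximum loss, branch on every feasible addition of a node of $\mathcal N(u)\setminus S$, and return the best set visited. If $S$ is a suboptimal subset of an optimal defense, that defense contains one of these nodes. Some branch therefore reaches an optimum.

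For the second oracle, scale so that $\|\mathbf b\|_\infty=1$. Let $U$ contain the $\min\{n,BH\}$ targets with largest $L_u(\varnothing;\mathbf a)$. By Lemma 3.1, every other target loses at most $\mathrm{OPT}(\mathbf a)$. Minimize $z$ over $\mathbf y\in[0,1]^V$ subject to

$$
\sum_{v\in\mathcal N(u)}a_vy_v\le z\quad(u\in U),\qquad\sum_v\theta_v(1-y_v)\le R.
$$

The solution has $z\le\mathrm{OPT}(\mathbf a)$ and

$$
\Phi(\mathbf y):=\sum_{u\in U}\prod_{v\in\mathcal N(u)}(1+\varepsilon a_vy_v)\le BHe^{\varepsilon z}.
$$

Suppose $y_v$ and $y_{v'}$ are both fractional. Moving along $\mathbf e_v/\theta_v-\mathbf e_{v'}/\theta_{v'}$ preserves the budget. On this line, $\Phi$ is a quadratic with nonpositive second-order coefficient. Hence one endpoint within the cube makes another coordinate integral without increasing $\Phi$.

Repeat until at most one coordinate is fractional, and return the feasible set $S=\{v:y_v=0\}$. Since $1+\varepsilon a\ge(1+\varepsilon)^a$ for $a\in[0,1]$, every $u\in U$ satisfies $(1+\varepsilon)^{L_u(S;\mathbf a)-1}\le BHe^{\varepsilon z}$. Taking logarithms and using $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ completes the proof. □

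## 4 Learning with the original loss

### 4.1 Block estimates and online allocation

Loss increases with the values, so optimism calls for lower confidence bounds. A union bound over all nodes would introduce $\log n$. We avoid it by estimating from disjoint blocks of samples, because the attacker can cause only a limited number of blocks to be opened.

Count a sample of $v$ only when $v\in\mathcal N(u_t)$. For $j\ge0$, *block $j$* of $v$ consists of its samples numbered $2^j,\dots,2^{j+1}-1$. Write $\bar X_{v,j}$ for their mean, and set

$$
\beta(m)=\sqrt{\frac{\log(e\gamma T/m)}{m}}\qquad(0<m\le T).
$$

**Algorithm 1** LossLearn

**Require:** horizon $T$, bounds $\mathbf b$, a $(\gamma,\xi)$-oracle

For $t=1,\dots,T$:

1. If $v$ has no completed block, set $\ell_v(t)=0$. Otherwise set $\ell_v(t)=(\bar X_{v,j}-b_v\beta(2^j))_+$, where $j$ is its last completed block.
2. Deploy the oracle's defense $S_t$ for $\boldsymbol\ell(t)$.
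3. Record the values on $\mathcal N(u_t)$.

The learner needs no threshold, no monitoring of defended nodes, and no knowledge of which regions are critical.

### 4.2 Regret analysis

**Theorem 4.1 (Loss regret).** *For every value distribution and every nonanticipating attacker, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^T\big(L_{u_t}(S_t;\boldsymbol\alpha)-\gamma W_{\rm opt}-\xi\big)_+\le9D\sqrt{MT\log(81\gamma M)}.\tag{2}
$$

*With an exact oracle, this gives $\mathrm{Reg}(T)\le9D\sqrt{MT\log(81M)}$.*

*Proof.* Let $N_v$ be the final number of samples of $v$. Each round samples one region, so

$$
\sum_vb_vN_v\le DT.\tag{3}
$$

*Total confidence failure.* For the analysis, append rounds after $T$ in which every node is sampled, so that all blocks are eventually completed. The sampling times of $v$ are stopping times for $(\mathcal G_t)$. The indicator $I_{v,j}=\mathbf 1\{N_v\ge2^j\}$ is determined before the first value of block $j$ is drawn. Conditional on $I_{v,j}=1$, that block therefore consists of i.i.d. samples with mean $\alpha_v$. Define

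$$
Z_v=\sum_{j:\,2^j\le T}I_{v,j}\big(|\bar X_{v,j}-\alpha_v|-b_v\beta(2^j)\big)_+,\qquad Z=\sum_vZ_v.
$$

For $m=2^j$, Hoeffding's inequality bounds the conditional expectation of the positive part by

$$
b_v\int_{\beta(m)}^\infty2e^{-2mx^2}dx\le\frac{b_ve^{-2m\beta(m)^2}}{2m\beta(m)}\le\frac{b_v}{2\sqrt m}\Big(\frac m{e\gamma T}\Big)^2.
$$

By (3), $\sum_vb_vI_{v,j}\le DT/m$. Consequently,

$$
\mathbb EZ\le\frac{D}{2e^2\gamma^2T}\sum_{j:\,2^j\le T}2^{j/2}\le\frac{(2+\sqrt2)D}{2e^2\gamma^2\sqrt T}\le\frac D{4\gamma^2\sqrt T}.\tag{4}
$$

*One round.* We always have $\ell_v(t)\le\alpha_v+Z_v$, so $\mathrm{OPT}(\boldsymbol\ell(t))\le W_{\rm opt}+Z$. The oracle guarantee gives

$$
L_{u_t}(S_t;\boldsymbol\alpha)-\gamma W_{\rm opt}-\xi\le\gamma Z+\sum_{v\in\mathcal N(u_t)}(\alpha_v-\ell_v(t))_+.\tag{5}
$$

If round $t$ supplies the $i$th sample of $v$, then

$$
(\alpha_v-\ell_v(t))_+\le Z_v+2b_v\beta(i/4).\tag{6}
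$$

For $i\ge2$, this holds because the last completed block has length greater than $i/4$ and $\beta$ is decreasing. For $i=1$, it follows from $\alpha_v\le b_v$ and $\beta(1/4)\ge1$.

*Summation.* If $u_t$ is not critical for $\boldsymbol\alpha$, its loss is at most $W_{\rm opt}$ under any defense, so the round contributes zero to (2). In every other round, $\mathcal N(u_t)$ lies in the set $V^\star$ of Lemma 3.1. By (5) and (6), the sum in (2) is at most

$$
(1+\gamma)TZ+\sum_{v\in V^\star}b_v\sum_{i=1}^{N_v}2\beta(i/4).\tag{7}
$$

Put $\kappa=4e\gamma T$ and $\phi(x)=\sqrt{x\log(e^2\kappa/x)}$, with $\phi(0)=0$. Monotonicity and Cauchy–Schwarz give

$$
\sum_{i=1}^N2\beta(i/4)\le4\int_0^N\sqrt{\frac{\log(\kappa/x)}x}\,dx\le4\left(\int_0^N\frac{dx}{\sqrt x}\int_0^N\frac{\log(\kappa/x)}{\sqrt x}\,dx\right)^{1/2}=8\phi(N).
$$

The function $\phi$ is concave and increasing on $[0,T]$. By Lemma 3.1, the weights $b_v/(MD)$ for $v\in V^\star$ sum to at most one. Place the remaining weight at zero. Jensen's inequality and (3) then yield

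$$
\sum_{v\in V^\star}b_v\phi(N_v)\le MD\,\phi(T/M)=D\sqrt{MT\log(4e^3\gamma M)}.
$$

By (4), the first term of (7) has expectation at most $D\sqrt T/2$. Since $4e^3<81$, this proves (2). □

**Polynomial time.** With the second oracle of Theorem 3.2, the expected average loss is at most

$$
(1+\varepsilon)W_{\rm opt}+\xi_\varepsilon+9D\sqrt{M\log(162M)/T}.
$$

To keep the oracle's input rational, round $\ell_v(t)$ down to a multiple of $b_v/T$. This adds at most $D$ to (7), which the constant 9 absorbs.

**The mean-normalized surrogate.** Anonymous (2026) observes that upper confidence bounds are not optimistic for their offline surrogate $q_W$, and changes its normalization for that reason. Writing $\delta_u=(L_u(\varnothing;\boldsymbol\alpha)-W)_+$, the offline surrogate satisfies

$$
n-q_W(S;\boldsymbol\alpha)=\sum_{u:\delta_u>0}\frac{(L_u(S;\boldsymbol\alpha)-W)_+}{\delta_u}.
$$

Suppose the oracle is exact and the attacker best responds to the means. Then, simultaneously for all $W\ge W_{\rm opt}$, the regret of Algorithm 1 for $q_W$ is at most $\sum_{u:\delta_u>0}\delta_u^{-1}$ times the right side of (2). By Lemma 3.1, this sum has at most $BH$ terms.

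### 4.3 Directed networks with unbounded overlap

In a directed graph, $H$ can be of order $n$ even when $\Delta$ is small. Put $K=\binom{B+\Delta}B$. We use the set-pair theorem of Bollobás (1965): if sets $S_1,\dots,S_m$ of size at most $B$ and $X_1,\dots,X_m$ of size at most $\Delta$ satisfy $S_i\cap X_j=\varnothing$ exactly when $i=j$, then $m\le K$.

**Lemma 4.2 (Central defense).** *For every nonzero finite measure $\mu$ on $\mathcal F$, some $S\in\mathcal F$ satisfies*

$$
\mu\{S':S'\cap(\mathcal N(u)\setminus S)=\varnothing\}\ge\mu(\mathcal F)/K\qquad\text{for all }u.
$$

*Proof.* Suppose not. Then every $S\in\mathcal F$ belongs to a family $\mathcal F_X=\{S'\in\mathcal F:S'\cap X=\varnothing\}$ with $|X|\le\Delta$ and measure below $\mu(\mathcal F)/K$. Take a minimal cover of $\mathcal F$ by such families, say $\mathcal F_{X_1},\dots,\mathcal F_{X_m}$. By minimality, each $\mathcal F_{X_i}$ contains a set $S_i$ belonging to no other family in the cover. The set-pair theorem gives $m\le K$. The cover then has measure below $\mu(\mathcal F)$, a contradiction. □

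Whatever the attack, at least a $1/K$ fraction of the candidate defenses would have lost every node that a central defense loses. The learner charges the observed loss to those candidates.

**Experts.** Fix an ordering of each region. An expert $h$ consists of a loss guess $w_h\in\{1/T,2/T,\dots,1\}$ and a set of at most $B$ pairs in $[T]\times[\Delta]$. Its proposal $S_t^h$ contains the $i$th node of $\mathcal N(u_s)$, if that node exists, for each of its pairs $(s,i)$ with $s<t$. An infeasible proposal is replaced by $\varnothing$. The set $\mathcal E$ of experts has size at most $T(\Delta T+1)^B$.

**Algorithm 2** CenterLearn

**Require:** $T,B,\Delta,D$, and $\eta=\sqrt{B/(KT)}$

For $t=1,\dots,T$:

1. Form the distribution $\pi_t(h)\propto\exp(-\eta\sum_{s<t}\hat y_s(h))$. Draw an expert from $\pi_t$, and let $w_t$ be its guess.
2. Deploy a central defense $S_t$ for the measure $\mu(S)=\pi_t\{h:w_h\le w_t,\ S_t^h=S\}$.
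3. Observe $Y_t=L_{u_t}(S_t;\boldsymbol\alpha^t)/D\in[0,1]$. Set

$$
C_t=\{h:w_h\le w_t,\ S_t^h\cap(\mathcal N(u_t)\setminus S_t)=\varnothing\},\qquad P_t=\pi_t(C_t),
$$

$$
\hat y_t(h)=w_h+\mathbf 1\{h\in C_t\}\frac{Y_t-w_t}{P_t+\eta}.
$$

**Theorem 4.3 (Arbitrary overlap).** *For every region system, value distribution, and nonanticipating attacker, Algorithm 2 satisfies*

$$
\mathrm{Reg}(T)\le8D\sqrt{BKT}\,\log(e\Delta T).
$$

*Proof.* Write $\Lambda=\log(e\Delta T)$, so that $\log|\mathcal E|\le2B\Lambda$. We have $\eta\hat y_t\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. Telescoping the logarithm of the total weight gives, on every sample path and for every $h$,

$$
\sum_t\langle\pi_t,\hat y_t\rangle\le\sum_t\hat y_t(h)+\frac{2B\Lambda}\eta+\eta\sum_t\langle\pi_t,\hat y_t^2\rangle.\tag{8}
$$

*The learner's terms.* Let $\bar w_t=\sum_h\pi_t(h)w_h$, which is the conditional mean of $w_t$. Since $|Y_t-w_t|\le1$,

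$$
\langle\pi_t,\hat y_t\rangle\ge Y_t+\bar w_t-w_t-\frac\eta{P_t+\eta},\qquad\langle\pi_t,\hat y_t^2\rangle\le2+\frac2{P_t+\eta}.
$$

Let $F_t=\pi_t\{h:w_h\le w_t\}$. Lemma 4.2 gives $P_t\ge F_t/K$. Given the past, $\Pr(F_t\le x)\le x$ for all $x\in[0,1]$. Therefore

$$
\mathbb E\frac1{P_t+\eta}\le\int_0^1\frac{dx}{x/K+\eta}=K\log\Big(1+\frac1{K\eta}\Big)\le K\Lambda.
$$

*The comparator.* Fix an optimal defense $S^\star$ and a grid point $w^\star\in[W_{\rm opt}/D,\,W_{\rm opt}/D+1/T]$. Let $h^\star$ have guess $w^\star$, and let its pairs record the first appearance of each node of $S^\star$ in an attacked region. Although $h^\star$ depends on the whole run, its proposal $S_t^{h^\star}=S^\star\cap\bigcup_{s<t}\mathcal N(u_s)$ depends only on the past. The event $\{h^\star\in C_t\}$ is thus $\mathcal G_t$-measurable.

Suppose $h^\star\in C_t$ and no node of $S^\star$ first appears in round $t$. Then $S^\star$ is disjoint from $\mathcal N(u_t)\setminus S_t$, so

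$$
\mathbb E[Y_t\mid\mathcal G_t]\le L_{u_t}(S^\star;\boldsymbol\alpha)/D\le w^\star\le w_t.
$$

Hence $\mathbb E[\hat y_t(h^\star)\mid\mathcal G_t]\le w^\star$ in all but at most $B$ rounds. In those rounds it is at most $w^\star+1/\eta$. It follows that $\mathbb E\sum_t\hat y_t(h^\star)\le TW_{\rm opt}/D+1+B/\eta$.

Taking expectations in (8) and using $K\ge2$, we obtain

$$
\frac{\mathrm{Reg}(T)}D\le1+\frac{3B\Lambda}\eta+\eta T(2+3K\Lambda)\le1+7\Lambda\sqrt{BKT}\le8\Lambda\sqrt{BKT}.\qquad\square
$$

## 5 Lower bounds and worst-case loss

### 5.1 Optimality of the rates

**Theorem 5.1 (Minimax lower bounds).** *There is a universal $c>0$ with the following property. In each case below, there is an $n$-node one-hop instance with $\mathbf b=\mathbf 1$, regions of size at most $\Delta$, and feasible defenses of size at most $B$. On this instance, every learner suffers the stated regret for some value distribution and nonanticipating attacker.*

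*(a) Undirected graphs. Let $\Delta\ge3$, $n\ge2\Delta$, $M=\min\{n/\Delta,B\Delta\}$, and $M_0=\min\{n/\Delta,B\}$. If $T\ge\Delta^2M\log(eM)$, then*

$$
\mathrm{Reg}(T)\ge c\,\Delta\sqrt{MT\log(eM_0)}.
$$

*(b) Directed graphs. If $\Delta\ge2$, $n\ge2\Delta K$, and $T\ge\Delta^2K$, then*

$$
\mathrm{Reg}(T)\ge c\,(\Delta/B)\sqrt{KT}.
$$

The proof is in Appendix A. If $B\ge\min\{\Delta,n/\Delta\}$, then $M\le M_0^2$. In the range of part (a), the undirected minimax regret is then

$$
\Theta\Big(\Delta\sqrt{MT\log(eM)}\Big).
$$

For smaller $B$, we have $M\le\Delta M_0$, so the gap is $O(\sqrt{\log\Delta})$. Part (b) shows that the binomial coefficient in Theorem 4.3 is necessary. When $B=\Delta$ and $n$ is large, the coefficient of $\sqrt T$ is polynomial in $B$ on undirected networks and exponential in $B$ on directed ones.

### 5.2 Attacks that do not occur

Define $\mathrm{Reg}^{\max}(T)=\mathbb E\sum_tL(S_t;\boldsymbol\alpha)-TW_{\rm opt}$. Against a best-responding attacker, this equals $\mathrm{Reg}(T)$, so Theorems 4.1 and 4.3 apply. Other attackers can hide a weak region by never attacking it.

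**Proposition 5.2 (Worst-case loss).** *Suppose $\chi$ feasible defenses cover $V$. Given a $(\gamma,\xi)$-oracle, some learner achieves, against every attacker,*

$$
\mathbb E\sum_{t=1}^TL(S_t;\boldsymbol\alpha)\le T(\gamma W_{\rm opt}+\xi)+O\big(\gamma D(\chi\log(2n))^{1/3}T^{2/3}\big).
$$

*On a ten-node tree with unit requirements and budget two, every learner has $\mathrm{Reg}^{\max}(T)\ge T^{2/3}/16$ for some distribution and attacker. Making one particular node unaffordable raises this lower bound to $T/8$.*

Appendix B gives the proof, which follows the revealing-action argument from partial monitoring (Cesa-Bianchi et al., 2006).

## 6 Conclusion

Under contagious attacks, a learning defender can match the full-information loss at a total cost that does not grow with the network. We determine this cost up to constants on undirected networks when $B\ge\min\{\Delta,n/\Delta\}$, and show that directed propagation can make it exponentially larger.

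Several questions remain. The undirected bounds differ by $O(\sqrt{\log\Delta})$ for small budgets, and the directed bounds differ by $O(B^{3/2}\log(e\Delta T))$. We do not have a polynomial-time implementation of Algorithm 2. Theorem 5.1 uses unaffordable nodes, correlated values, and attackers that need not best respond, so restricted models may admit better rates.

## A Proof of the minimax lower bounds

### A.1 Gates and cells

Both constructions use *gates*, which have value one and requirement one. All other nodes have requirement $R+1$. Isolated nodes of value zero bring the node count up to $n$.

A *cell* is a target whose region contains $a\ge1$ gates, $s$ private nodes, and no other node of positive value. The numbers $a$ and $s$ are the same for all cells. In each round, the private nodes of a cell share one Bernoulli value, independently of other cells. Its mean is $1/2-\epsilon$ if the cell is *light* and $1/2$ otherwise, where $\epsilon\le\min\{1/4,1/s\}$. The region of every target that is not a cell will have value at most one.

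A cell is *exposed* if none of its gates is defended. Put $W_0=a+s(1/2-\epsilon)$. An exposed cell loses $W_0$ if it is light and $W_0+s\epsilon$ otherwise. Every other target loses at most $\max\{1,a-1+s/2\}\le W_0$.

Our attackers choose only exposed cells, so the learner observes one Bernoulli variable per round, that of the attacked cell. Suppose every feasible defense exposes a cell and some feasible defense exposes only light cells. Then $W_{\rm opt}=W_0$ and

$$
\mathrm{Reg}(T)=s\epsilon\cdot\mathbb E[\text{number of attacks on cells that are not light}].\tag{9}
$$

**Lemma A.1 (One exposed cell).** *Suppose there are $Q\ge2$ cells, every feasible defense exposes a cell, and each cell is the only exposed cell of some feasible defense. If $T\ge s^2Q$, every learner can be forced to have $\mathrm{Reg}(T)\ge s\sqrt{QT}/23$.*

*Proof.* We use the argument of Auer et al. (2002). The attacker chooses the first exposed cell in a fixed order. Set $\epsilon=\sqrt{Q/(32T)}$. Let $\mathbb P_i$ be the law with only cell $i$ light, let $\mathbb P_0$ have no light cell, and let $J_i$ count attacks on $i$. The chain rule gives

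$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0J_i\le4\epsilon^2\,\mathbb E_0J_i.
$$

By the inequalities of Pinsker and Jensen, $Q^{-1}\sum_i\mathbb E_iJ_i\le T/Q+T\epsilon\sqrt{2T/Q}\le3T/4$. For some $i$, (9) is therefore at least $s\epsilon T/4$. □

### A.2 Undirected graphs

Set

$$
s=\lfloor\Delta/2\rfloor,\qquad g=\min\Big\{\lceil B/2\rceil,\Big\lfloor\frac n{2\Delta}\Big\rfloor\Big\},\qquad r=\min\Big\{\lceil\Delta/2\rceil,\Big\lfloor\frac n{g\Delta}\Big\rfloor\Big\},\qquad Q=gr.
$$

Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain $s\ge\Delta/3$, $r\ge2$, $g\ge M_0/4$, and $M/4\le Q\le M$.

Create $g$ groups, each with $r$ gates and $r$ cell nodes of value zero. Join the $i$th cell of a group to all gates of that group except the $i$th, and to $s$ private leaves. Regions have size at most $r+s\le\Delta$, and there are $Q(s+2)\le n$ nodes. Within a group:

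- defending no gate exposes all $r$ cells;
- defending only gate $i$ exposes only cell $i$;
- defending two or more gates exposes no cell.

If $g<135$, keep one group and set $R=1$. Then $r\ge M/540$ and $M_0<540$, so Lemma A.1 proves part (a).

Now assume $g\ge135$, and set

$$
p=\lfloor g/9\rfloor\ge15,\qquad R=2g-p\le B,\qquad\tau=\lceil8T/Q\rceil\le9T/Q,\qquad\epsilon^2=\frac{\log(p+1)}{16\tau}.
$$

The assumption on $T$ gives $\epsilon^2\le1/(128\Delta^2)$. We also have $p\tau\le T/r\le T/2$.

A group with $j$ defended gates has at least $2-j$ exposed cells. Every feasible defense therefore exposes at least $p$ cells. Call a set of cells *separated* if its members lie in distinct groups. Each separated $p$-set is exactly the exposed set of some defense of cost $p+2(g-p)=R$.

**The attacker.** A cell is *mature* once it has been attacked $\tau$ times. When the light set is $A$, the attacker follows the first applicable rule:

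1. Attack the first exposed cell that is not mature.
2. Attack the first exposed cell outside $A$.
3. Attack the first exposed cell.

This policy consults membership in $A$ only for mature cells. Let $\mathbb P_A$ denote the resulting law, for separated $A$ of size $p$ or $p+1$. Sets of size $p+1$ serve only for comparison.

**Change of measure.** Take a separated $p$-set $A$ and a cell $i$ in a group that $A$ does not meet. Let $E_{A,i}$ be the event that, after round $T$, all cells of $A$ are mature and $i$ is not.

Generate a run from the learner's random seed and a table of successive Bernoulli samples for each cell. For a fixed seed and fixed tables, the attackers for $A$ and $A\cup\{i\}$ produce the same run until $i$ matures. Thus $E_{A,i}$ is the same event of the seed and tables under both attackers. It depends on the table of $i$ only through the first $\tau$ entries.

For one such entry, the likelihood ratio of $\mathbb P_A$ to $\mathbb P_{A\cup\{i\}}$ has second moment $(1-4\epsilon^2)^{-1}\le e^{8\epsilon^2}$ under the latter law. Cauchy–Schwarz gives

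$$
\mathbb P_A(E_{A,i})^2\le e^{8\epsilon^2\tau}\,\mathbb P_{A\cup\{i\}}(E_{A,i})=\sqrt{p+1}\;\mathbb P_{A\cup\{i\}}(E_{A,i}).\tag{10}
$$

Choose the pair $(A,i)$ uniformly. Equivalently, choose a uniform separated $(p+1)$-set $A'$ and a uniform $i\in A'$. For fixed $A'$, the events $E_{A'\setminus\{i\},i}$ are disjoint. The average of $\mathbb P_{A\cup\{i\}}(E_{A,i})$ is therefore at most $1/(p+1)$. By (10) and Jensen's inequality, the average of $\mathbb P_A(E_{A,i})$ is at most $(p+1)^{-1/4}\le1/2$.

In any run, at most $T/\tau\le Q/8$ cells mature. Given $A$, the cell $i$ is uniform over $(g-p)r\ge Q/2$ choices. The average of $\mathbb P_A(E_{A,i})$ over $i$ is thus at least $\frac34\mathbb P_A(\text{all of }A\text{ matures})$. Hence some separated $p$-set $A$ satisfies

$$
\mathbb P_A(\text{all of }A\text{ matures})\le2/3.
$$

**Regret.** Fix this $A$. A mature light cell can be attacked only under rule 3. In that case all exposed cells are mature and lie in $A$. Since at least $p$ cells are exposed, all of $A$ is then mature.

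With probability at least $1/3$, this never happens, and light cells receive at most $p\tau\le T/2$ attacks. By (9),

$$
\mathrm{Reg}(T)\ge\frac{s\epsilon T}6\ge\frac s{72}\sqrt{QT\log(p+1)}.
$$

Finally, $s\ge\Delta/3$, $Q\ge M/4$, and $p+1\ge\max\{16,M_0/36\}$. This proves part (a).

### A.3 Directed graphs

Set $s=\max\{1,\lfloor\Delta/(2B)\rfloor\}$, $a=\Delta-s\ge1$, and $R=B$. Create $B+a$ gates with no outgoing edges. For each $a$-set of gates, create $s$ private nodes. One of them is the cell, and it points to those gates and to the other private nodes. There are $Q=\binom{B+a}B$ cells and at most $2\Delta K$ nodes.

Every feasible defense leaves at least $a$ gates undefended. Defending the complement of an $a$-set exposes only the cell of that set. Lemma A.1 therefore applies.

If $\Delta\ge2B$, then $s\ge\Delta/(4B)$ and

$$
\frac QK=\prod_{j=1}^B\Big(1-\frac s{\Delta+j}\Big)\ge1-\frac{Bs}\Delta\ge\frac12.
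$$

If $\Delta<2B$, then $s=1$ and $Q/K=\Delta/(B+\Delta)\ge\Delta^2/(6B^2)$. In both cases, $s\sqrt Q\ge\Delta\sqrt K/(6B)$. This proves part (b). □

## B Proof of the worst-case loss bounds

**Upper bound.** If $\chi>T$, the trivial bound $DT$ suffices. Otherwise, play each covering defense $j=\lceil(T/\chi)^{2/3}\log^{1/3}(2n)\rceil$ times, stopping if the horizon ends. Then commit to the oracle's defense for the means $\hat{\boldsymbol\alpha}$ of $j$ scheduled samples of each node.

Let $\zeta=\max_u\sum_{v\in\mathcal N(u)}|\hat\alpha_v-\alpha_v|$. The sub-Gaussian maximal inequality gives $\mathbb E\zeta\le D\sqrt{\log(2n)/(2j)}$. The committed defense has worst-case loss at most $\gamma W_{\rm opt}+\xi+(1+\gamma)\zeta$. The total expected excess is thus at most $D\chi j+(1+\gamma)T\,\mathbb E\zeta$, which has the stated order.

**Lower bound.** Take a center $z$ and three paths $z-g_i-c_i-h_i$, with one-hop attacks and $R=2$. Each $g_i$ has value one, $z$ and each $c_i$ have value zero, and $h_2,h_3$ have value $1/2$. Under $\mathbb P_\pm$, the value of $h_1$ is Bernoulli with mean $1/2\pm\epsilon$, where $\epsilon=T^{-1/3}/4$.

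Defending the two nodes $g_j$ with $j\ne i$ gives worst-case loss $1+\alpha_{h_i}$. Every other defense loses at least two at $z$. The attacker always chooses $z$, so $h_1$ is observed only when it is defended. Let $J$ count those rounds. Each of them contributes regret at least $1/2$.

If $\mathbb E_+J\ge T^{2/3}/2$, the regret under $\mathbb P_+$ is at least $T^{2/3}/4$. Otherwise, $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\epsilon^2\,\mathbb E_+J\le1/2$, so the total variation distance is at most $1/2$. The defense $\{g_2,g_3\}$ has regret $\epsilon$ under $\mathbb P_+$, and every other defense has regret at least $\epsilon$ under $\mathbb P_-$. The two cumulative regrets therefore sum to at least $\epsilon T/2$, and one of them is at least $T^{2/3}/16$.

If $h_1$ is unaffordable, the observations have the same law under both distributions. With $\epsilon=1/4$, the two regrets then sum to at least $T/4$. □
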